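# The minimax correction factor of ADMM is 3/2 for quadratic problems and, locally, for the constrained Sylvester equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the choice of the correction (relaxation) factor $\gamma$ in the alternating direction method of multipliers is studied. The penalty parameter is fixed, and a rule for $\gamma$ is compared on each problem with the best sequence of factors in $[0,2]$ chosen in hindsight. On convex quadratic problems with equality constraints, if some sequence reaches relative residual $\tau$ in $k$ steps, then $\gamma=3/2$ reaches $2\tau$ from the same point in $4k/3+O(\sqrt{k\ln(1/\tau)}+\ln(1/\tau))$ steps. No other constant attains the ratio $4/3$, and no deterministic adaptive rule that sees only the iterates, with finite accuracy, improves it. With exact observations the optimal deterministic ratio is $5/4$. For the constrained Sylvester least squares problem, $3/2$ is the unique minimax constant for the local rate at strictly complementary solutions. For every convex problem with a primal-dual solution, if $k$ suitably chosen steps can halve the distance to the solution set from every point, then $15(k+1)$ steps with $\gamma=3/2$ do so.

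**Keywords:** Sylvester equation; ADMM; over-relaxation; Douglas–Rachford splitting; competitive ratio

**Mathematics Subject Classification:** 15A24, 47H09, 65K05, 90C25

## 1. Introduction

Fitting a bounded positive definite matrix to the Sylvester equation $AX+XB=C$ leads to the problem

$$\min\ \tfrac12\|AX+XB-C\|^2\quad\text{s.t. } X=X^T,\ L\le X\le U,\ \lambda_{\min}(X)\ge\varepsilon>0. \tag{1.1}$$

Yu, Peng, Tang and Peng [1] solve (1.1) by a multi-step alternating direction method of multipliers (MSADMM). It is a form of relaxed ADMM [2,3] with a correction factor $\gamma\in(0,2)$. They find that $\gamma\approx1.5$ works well and ask how the best factor should be selected. The same empirical advice is common for ADMM in general: the survey [4] reports the range $[1.5,1.8]$.

The existing theory does not single out such a value. Under strong convexity and smoothness, the worst-case rate is best for factors near $2$ [5–7]. For the intersection of two subspaces, the best factor is $1$ [8]. For certain quadratic problems, the optimal constant can be computed from spectral data [9,10]. Adaptive rules try to learn the factor during the run [11,12]. To our knowledge, it has not been determined how closely a single rule can match the best choice on every problem.

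In this paper, we study this question by competitive analysis [13]. The penalty parameter is fixed, all factors lie in $[0,2]$, and a primal-dual solution is assumed to exist. The competitor knows the problem and may change the factor at every step. We prove the following.

1. On convex quadratic problems with equality constraints, the constant $\gamma$ has asymptotic competitive ratio $\max\{2/\gamma,\,1/(\gamma(2-\gamma))\}$, when it is allowed twice the competitor's tolerance. The minimum is $4/3$, attained only at $\gamma=3/2$ (Theorems 4.1 and 5.1).
2. On the same class, no deterministic rule that observes only the iterates, with any fixed positive error, has a smaller ratio. For exact observations the optimal deterministic ratio is $5/4$ (Theorems 4.2, 5.1 and 5.2).
3. At strictly complementary solutions of (1.1), the local convergence factors satisfy $1-\rho_{3/2}^2\ge\frac34(1-\rho_\beta^2)$ for every $\beta\in[0,2]$. No other constant has this property (Theorem 4.3).
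4. For general convex problems, with the worst case taken over starting points in an invariant set, a halving time $k$ for the competitor gives a halving time at most $15(k+1)$ for $\gamma=3/2$ (Theorem 6.1). If the first function is strongly convex or smooth, the leading constant is again $4/3$, with an explicit additive term (Theorem 6.2). This covers (1.1) when the Sylvester operator is nonsingular.

Throughout this paper, $\mathcal H$ is a finite-dimensional real inner product space, matrices carry the Frobenius norm, and $P_\Omega$ is the projection onto $\Omega$. We write $\operatorname{prox}_f(z)=\arg\min_u\{f(u)+\frac12\|u-z\|^2\}$, and $f^*$ is the conjugate of $f$. A binomial random variable with $j$ trials and success probability $p$ is denoted by $\operatorname{Bin}(j,p)$.

## 2. Preliminaries

In this section, we collect the facts about a single step that are used later.

Let $f$ and $g$ be closed proper convex functions on $\mathcal H$, and let $\alpha>0$. For $z\in\mathcal H$, put

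$$u=\operatorname{prox}_{f/\alpha}(z),\qquad w=\operatorname{prox}_{g/\alpha}(2u-z),\qquad \Phi(z)=u-w. \tag{2.1}$$

Relaxed ADMM for $\min(f+g)$ is the iteration of $T_\gamma=I-\gamma\Phi$ [2]. We always assume that the zero set $\mathcal Z$ of $\Phi$ is nonempty, which means that a primal-dual solution exists. Let $d(z)$ be the distance from $z$ to $\mathcal Z$. We also put

$$\lambda=z-u\in\partial f(u)/\alpha,\qquad \nu=2u-z-w\in\partial g(w)/\alpha,$$

so that $\Phi(z)=\lambda+\nu$.

If $\Delta$ denotes the difference of a quantity at two points, expansion gives

$$\langle\Delta\Phi,\Delta z\rangle=\|\Delta\Phi\|^2+\langle\Delta u,\Delta\lambda\rangle+\langle\Delta w,\Delta\nu\rangle. \tag{2.2}$$

Since subdifferentials are monotone,

$$\langle\Delta\Phi,\Delta z\rangle\ge\|\Delta\Phi\|^2. \tag{2.3}$$

The next two lemmas use only (2.3). The first is standard.

**Lemma 2.1.** *Let $\gamma\in[0,2]$ and $z^*\in\mathcal Z$. Then $T_\gamma$ is nonexpansive, $\|\Phi(T_\gamma z)\|\le\|\Phi(z)\|$, and*

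$$\|T_\gamma z-z^*\|^2=\|z-z^*\|^2-2\gamma\, m(z)-\gamma(2-\gamma)\|\Phi(z)\|^2, \tag{2.4}$$

*where $m(z)=\langle\Phi(z),z-z^*\rangle-\|\Phi(z)\|^2\ge0$. In particular, $d(T_\gamma z)^2\le d(z)^2-\gamma(2-\gamma)\|\Phi(z)\|^2$.*

*Proof.* Nonexpansiveness and (2.4) follow by expanding the squares and using (2.3). Nonexpansiveness at the points $z$ and $T_\gamma z$ gives the bound on the residual. For the last claim, take $z^*$ nearest to $z$. □

**Lemma 2.2.** *Let $\gamma$ be a random variable in $[0,2]$, and let $\beta\in[0,2]$ and $p\in[0,1]$ satisfy*

$$\mathbb E\gamma\ge p\beta,\qquad \mathbb E[\gamma(2-\gamma)]\ge p\beta(2-\beta). \tag{2.5}$$

*Then, for all $z\in\mathcal H$ and $z^*\in\mathcal Z$,*

$$\mathbb E\|T_\gamma z-z^*\|^2\le(1-p)\|z-z^*\|^2+p\|T_\beta z-z^*\|^2 .$$

*For a constant $\gamma\in(0,2)$, condition (2.5) holds for every $\beta\in[0,2]$ with*

$$p=p(\gamma):=\min\{\gamma/2,\ \gamma(2-\gamma)\}. \tag{2.6}$$

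*Proof.* Compare the coefficients of $m(z)$ and $\|\Phi(z)\|^2$ in (2.4). The last claim follows from $\beta\le2$ and $\beta(2-\beta)\le1$. □

The function $p(\gamma)$ has its unique maximum $3/4$ at $\gamma=3/2$.

## 3. MSADMM with a variable correction factor

In this section, we state the algorithm and define the measure by which rules are compared. Let $\Omega_1=\{Y:L\le Y\le U\}$ and $\Omega_2=\{Z=Z^T:\lambda_{\min}(Z)\ge\varepsilon\}$. The following is the method of [1], with the factor allowed to vary.

**Algorithm 3.1.** *MSADMM for problem (1.1).*

**Step 1.** Choose $\alpha>0$ and initial matrices $Y,Z,M,N\in R^{n\times n}$.

**Step 2.** Compute

$$\tilde X=\arg\min_X\ \|AX+XB-C\|^2+\alpha\|X-Y-M/\alpha\|^2+\alpha\|X-Z-N/\alpha\|^2,$$

$$\tilde M=M-\alpha(\tilde X-Y),\qquad \tilde N=N-\alpha(\tilde X-Z),$$

$$\tilde Y=P_{\Omega_1}(\tilde X-\tilde M/\alpha),\qquad \tilde Z=P_{\Omega_2}(\tilde X-\tilde N/\alpha).$$

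**Step 3.** Choose $\gamma\in[0,2]$, replace $(Y,Z,M,N)$ by $(1-\gamma)(Y,Z,M,N)+\gamma(\tilde Y,\tilde Z,\tilde M,\tilde N)$, and go to Step 2.

On pairs of matrices, let $f(X,X)=\frac12\|AX+XB-C\|^2$, with $f=+\infty$ at unequal pairs. Let $g$ be the indicator function of $\Omega_1\times\Omega_2$. For $z=(Y+M/\alpha,\ Z+N/\alpha)$, Step 2 gives

$$u=(\tilde X,\tilde X),\qquad w=(\tilde Y,\tilde Z),\qquad (\tilde M,\tilde N)=\alpha(z-u).$$

Hence Algorithm 3.1 is a special case of

$$z_j=z_{j-1}-\gamma_j\Phi(z_{j-1}),\qquad \gamma_j\in[0,2]. \tag{3.1}$$

We call a problem *quadratic* if $f$ and $g$ are convex quadratic functions restricted to affine subspaces. Then $\Phi$ is affine.

Fix a problem, a starting point $z_0\notin\mathcal Z$ and a tolerance $\tau\in(0,1/2)$. Let $K^*(\tau)$ be the least $k$ for which some $k$ factors in $[0,2]$ give $\|\Phi(z_k)\|\le\tau\|\Phi(z_0)\|$.

A *rule* $\mathcal R$ chooses $\gamma_j$ as a deterministic function of $\tau$, $\alpha$ and the observed vectors $(z_i,u_i,w_i)$, $i<j$. It has no other access to the problem, and its computing cost is not counted. We consider two kinds of observations.

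- With *exact observations*, the rule sees the vectors themselves.
- With *finite accuracy*, each observed vector has an arbitrary error of norm at most $\delta\|\Phi(z_0)\|$. Here $\delta>0$ may be arbitrarily small and may depend on $\tau$, but not on the problem. The iteration (3.1) itself is still exact.

A prescribed sequence of factors is a rule of both kinds. Let $K_{\mathcal R}(2\tau)$ be the first $j$ at which the rule reaches $\|\Phi(z_j)\|\le2\tau\|\Phi(z_0)\|$. The *competitive ratio* of the rule is

$$c(\mathcal R)=\sup_{0<\tau<1/2}\ \limsup_{k\to\infty}\ \frac1k\sup\{K_{\mathcal R}(2\tau):K^*(\tau)\le k\}. \tag{3.2}$$

The inner supremum is over quadratic problems of all dimensions, all starting points and all admissible observation errors.

The following rule uses exact observations.

**Algorithm 3.2.** *An adaptive rule for quadratic problems.*

**Step 1.** Use $\gamma=3/2$ until the first index $k$ with $K^*(\tau)\le k$. Find factors $\beta_1,\dots,\beta_k$ that attain $K^*(\tau)$.

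**Step 2.** Let $k_1$ be the number of $\beta_i\le3/2$, and let $k_2=k-k_1$. Take $\lceil k_1/4+k^{2/3}\rceil$ steps with $\gamma=1$ and $\lceil k_2/4+k^{2/3}\rceil$ steps with $\gamma=2$.

**Step 3.** Use $\gamma=3/2$ from then on.

Step 1 needs only the observations. Indeed, if $\mathcal A$ is the linear part of $\Phi$, then $\Phi(z_i)=(I-\frac32\mathcal A)^i\Phi(z_0)$ for $i\le k$. The residual produced by any other $k$ factors is therefore a known linear combination of these vectors. Algorithm 3.2 serves to determine the optimal ratio and is not meant for practical use.

## 4. Convergence analysis

In this section, we prove the upper bounds for quadratic problems and the local result for (1.1).

Suppose first that $\Phi$ is affine, with linear part $\mathcal A$. The operators $G_\gamma=I-\gamma\mathcal A$, $\gamma\in[0,2]$, commute and have norm at most $1$. Moreover,

$$\Phi(z_j)=G_{\gamma_j}\cdots G_{\gamma_1}\Phi(z_0).$$

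**Lemma 4.1.** *Let $\gamma_1,\gamma_2,\dots$ be independent copies of a random variable $\gamma\in[0,2]$. Assume that (2.5) holds, with the same $p$, for each of $\beta_1,\dots,\beta_k\in[0,2]$. Then, for all $v$ and $j$,*

$$\mathbb E\|G_{\gamma_1}\cdots G_{\gamma_j}v\|^2\le\|G_{\beta_1}\cdots G_{\beta_k}v\|^2+\Pr\{\operatorname{Bin}(j,p)<k\}\,\|v\|^2 .$$

*Proof.* Put $\beta_i=0$ for $i>k$, and let

$$a(j,i)=\mathbb E\|G_{\gamma_1}\cdots G_{\gamma_j}G_{\beta_1}\cdots G_{\beta_i}v\|^2 .$$

The map $\mathcal A$ satisfies (2.3) and vanishes at $0$. Condition on $\gamma_1,\dots,\gamma_{j-1}$ and apply Lemma 2.2 to $\gamma_j$ and $\beta_{i+1}$. Since the operators commute, this gives

$$a(j,i)\le(1-p)\,a(j-1,i)+p\,a(j-1,i+1).$$

By induction, $a(j,0)\le\mathbb E\,a(0,\operatorname{Bin}(j,p))$. Finally, $a(0,i)\le\|v\|^2$ for all $i$, and $a(0,i)=a(0,k)$ for $i\ge k$. □

**Theorem 4.1.** *Let $\Phi$ be affine and $K^*(\tau)\le k$. Then the iteration with $\gamma=3/2$ satisfies $\|\Phi(z_j)\|\le\sqrt2\,\tau\|\Phi(z_0)\|$ for all*

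$$j\ge\tfrac43k+2\sqrt{k\ln(1/\tau)}+2\ln(1/\tau). \tag{4.1}$$

*Moreover, every constant $\gamma\in(0,2)$ has competitive ratio at most $1/p(\gamma)$.*

*Proof.* For a constant $\gamma$, Lemma 4.1 gives

$$\|\Phi(z_j)\|^2\le\big(\tau^2+\Pr\{\operatorname{Bin}(j,p(\gamma))<k\}\big)\|\Phi(z_0)\|^2 .$$

By Hoeffding's inequality, the probability is at most $\tau^2$ when $p(\gamma)j-k\ge\sqrt{j\ln(1/\tau)}$. For fixed $\tau$, this holds for some $j=k/p(\gamma)+O(\sqrt k)$. For $p=3/4$, solving the quadratic inequality in $\sqrt j$ shows that (4.1) is sufficient. □

**Remark 4.1.** It is enough for the first claim that $\Phi$ be affine on a ball that is centered at a zero and contains $z_0$. By (2.4), no sequence of factors leaves this ball.

**Theorem 4.2.** *With exact observations, Algorithm 3.2 has competitive ratio at most $5/4$.*

*Proof.* Fix $\tau$, let $k=K^*(\tau)$, and normalize $v=\Phi(z_0)$ to have norm $1$. For $l=1,2$, let $\pi_l$ be the distribution that gives probability $4/5$ to the value $3/2$ and probability $1/5$ to the value $l$.

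The pair $(\mathbb E\gamma,\mathbb E[\gamma(2-\gamma)])$ equals $(7/5,4/5)$ for $\pi_1$ and $(8/5,3/5)$ for $\pi_2$. Hence (2.5) holds with $p=4/5$ for $\pi_1$ when $\beta\le3/2$, and for $\pi_2$ when $\beta>3/2$.

Let $Q_l$ be a product of $\lceil5k_l/4+k^{2/3}\rceil$ operators $G_\gamma$ whose factors are drawn independently from $\pi_l$. Apply Lemma 4.1 first to $Q_1$, conditionally on $Q_2$, and then to $Q_2$. By commutativity and Chebyshev's inequality,

$$\mathbb E\|Q_1Q_2v\|^2\le\tau^2+o(1)\qquad(k\to\infty),$$

uniformly over the problems.

With probability $1-o(1)$, the product $Q_1Q_2$ has at most $k+3k^{2/3}$ factors equal to $3/2$ and, for $l=1,2$, at most $k_l/4+k^{2/3}$ factors equal to $l$. On this event, Algorithm 3.2 has applied all these factors after $\lceil3k^{2/3}\rceil$ iterations of Step 3. Further factors cannot increase the norm. Its residual $r$ at that time therefore satisfies

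$$(1-o(1))\|r\|^2\le\tau^2+o(1).$$

Thus, for $k\ge k_0(\tau)$, the tolerance $2\tau$ is reached within $5k/4+O(k^{2/3})$ steps. For $k<k_0(\tau)$, Step 3, commutativity and Theorem 4.1 give a bound that depends only on $\tau$. □

We now turn to (1.1). Let $z^*\in\mathcal Z$, and let $X^*,M^*,N^*$ be the values of $\tilde X,\tilde M,\tilde N$ at $z^*$. We call $z^*$ *strictly complementary* if

- $(X^*-M^*/\alpha)_{ij}\notin\{L_{ij},U_{ij}\}$ whenever $L_{ij}<U_{ij}$, and
- $\varepsilon$ is not an eigenvalue of the symmetric part of $X^*-N^*/\alpha$.

Both projections are then differentiable at the relevant points, so $\Phi$ is differentiable at $z^*$. Let $\rho_\gamma$ be the spectral radius of $I-\gamma\Phi'(z^*)$. If $\rho_\gamma<1$, it is the R-linear convergence factor of the iteration at $z^*$ [14, Section 10.1]. For $\rho_\gamma$ close to $1$, the number of iterations per digit is asymptotically proportional to $1/(1-\rho_\gamma^2)$.

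**Theorem 4.3.** *Let $\Phi$ be differentiable at $z^*\in\mathcal Z$, and let $\gamma\in(0,2)$. Then*

$$1-\rho_\gamma^2\ge p(\gamma)\,(1-\rho_\beta^2)\qquad\text{for all }\beta\in[0,2]. \tag{4.2}$$

*The constant $p(\gamma)$ cannot be increased, even for strictly complementary solutions of (1.1) with $n\le2$. Hence $\gamma=3/2$ is the only constant for which (4.2) always holds with $3/4$ in place of $p(\gamma)$.*

*Proof.* The map $\Phi'(z^*)$ satisfies (2.3), and so does its complexification with the real part of the inner product. Apply Lemma 2.2 at an eigenvector with eigenvalue $\zeta$. This gives

$$|1-\gamma\zeta|^2\le1-p(\gamma)+p(\gamma)|1-\beta\zeta|^2,$$

and (4.2) follows. For sharpness we use two examples, both with $\alpha=1$, $\varepsilon=1/2$, $B=0$ and $C=A$.

First, let $n=1$, $A=a>0$, $L=0$ and $U=2$. At $z^*=(1,1)$ both constraints are inactive, and $\Phi'(z^*)$ has eigenvalues $1$ and $a^2/(a^2+2)$. For fixed $\gamma,\beta\in(0,2)$, we obtain

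$$\frac{1-\rho_\gamma^2}{1-\rho_\beta^2}\to\frac\gamma\beta\qquad(a\to0).$$

Letting $\beta\to2$ shows that the constant is at most $\gamma/2$.

Second, let $n=2$ and $A=a\,e_1b^T$, where $b=(-\sin\phi,\cos\phi)^T$ and $0<\phi<\pi/2$. Let $L_{22}=U_{22}=1$, and bound the other entries by $\pm2$. Then $z^*=(I,I)$ is strictly complementary. Near $z^*$, the linear part of $\operatorname{prox}_g$ is the projection onto

$$\mathcal W=\{(Y,Z):Y_{22}=0,\ Z=Z^T\}.$$

As $a\to\infty$, the linear part of $\operatorname{prox}_f$ tends to the projection onto $\mathcal D=\{(X,X):b^TX=0\}$.

A symmetric $X$ with $b^TX=0$ is a multiple of $qq^T$, where $q=(\cos\phi,\sin\phi)^T$. It vanishes if $X_{22}=0$. So $\mathcal D\cap\mathcal W=\{0\}$. The dimensions of these spaces are $2$ and $6$, so also $\mathcal D^\perp\cap\mathcal W^\perp=\{0\}$. Hence the orthogonal map $O=(2P_{\mathcal W}-I)(2P_{\mathcal D}-I)$ does not have the eigenvalue $1$.

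We have $\Phi'(z^*)\to(I-O)/2$, and

$$\Big|1-\frac\gamma2+\frac\gamma2e^{\mathrm i\xi}\Big|^2=1-\gamma(2-\gamma)\sin^2\frac\xi2 . \tag{4.3}$$

Therefore $(1-\rho_\gamma^2)/(1-\rho_1^2)\to\gamma(2-\gamma)$. □

**Remark 4.2.** The obstruction persists for slowly convergent problems: the convergence factors tend to $1$ as $a\to0$ in the first example, and as $a\to\infty$ and then $\phi\to0$ in the second. The experiments of [1] are consistent with the first example. For $n=600$, Table 1 there gives the times $302.6$, $241.6$ and $157.8$ for $\gamma=0.8$, $1$ and $1.5$. Their products with $\gamma$ are about $242$, $242$ and $237$.

## 5. Lower bounds for adaptive rules

An adaptive rule might tell the two examples above apart. In this section, we construct problems that require different factors and cannot be told apart in time.

The residual will be an oscillating packet moving along a chain. The factor $1$ damps it fastest, while the factor $2$ moves it fastest toward an absorbing site of unknown position. This is a rent-or-buy dilemma of the kind studied in [13]. We describe the iterates by sums of Bernoulli variables, as in [15].

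For a sequence of factors, put

$$t_j=\sum_{i\le j}\gamma_i,\qquad s_j=\sum_{i\le j}\gamma_i(2-\gamma_i).$$

Each step adds at most $2$ to $t_j$ and at most $1$ to $s_j$. Moreover,

$$t_j+s_j=\tfrac94j-\sum_{i\le j}\big(\gamma_i-\tfrac32\big)^2\le\tfrac94j. \tag{5.1}$$

Fix $c\ge1$ and $\theta\in(0,1)$. Choose $\tau\in(0,1/2)$ so small that $(\tau/2)^\theta>2\tau$. For a large integer $k$, put

$$\ell=\ln(2/\tau),\qquad \omega=\sqrt{8\ell/k},\qquad h=\lceil k^{3/4}\rceil,\qquad D=\lceil8ck\rceil .$$

We work in $\mathbb C^D$, regarded as a real space, and let $v=h^{-1/2}\sum_{l=1}^he^{\mathrm i\omega l}e_l$.

Define $Ee_l=e_{D+1-l}$. Define $E_\infty e_1=0$ and $E_\infty e_l=e_{D+2-l}$ for $l\ge2$. For an integer $a$ with $h<a\le2ck$, let $E_a$ agree with $E_\infty$, except that $E_ae_{a+1}=E_ae_{D+1-a}=0$. All these maps are symmetric and have norm at most $1$.

For such an $a$, or for $a=\infty$, let $\mathcal P_a$ be the problem with $z_0=0$ and

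$$\operatorname{prox}_{f/\alpha}(x)=\tfrac12(I+E)x,\qquad \operatorname{prox}_{g/\alpha}(x)=\tfrac12(I+E_a)x-v.$$

This problem is quadratic. Indeed, let $P$ be symmetric with spectrum in $[0,1]$. Then $x\mapsto Px+b$ is the proximal map of the convex function $\frac12\langle(P^\dagger-I)(y-b),y-b\rangle-\langle b,y\rangle$ restricted to $y\in b+\operatorname{range}P$.

By (2.1), $\Phi(z)=\frac12(I-S_a)z+v$, where $S_a=E_aE$. We have $S_ae_l=e_{l+1}$, except that $S_ae_D=0$ and, for finite $a$, $S_ae_a=S_ae_{D-a}=0$. Thus $S_a$ is nilpotent, and $\Phi$ has a zero.

**Lemma 5.1.** *Let $k$ be sufficiently large. Apply the same factors to $\mathcal P_a$ and $\mathcal P_\infty$, and denote the residuals by $v_j^a$ and $v_j^\infty$. For $j\le ck$, the following hold uniformly in $a$ and in the factors.*

*(i) $K^*(\tau)\le k$ for $\mathcal P_\infty$, and $K^*(\tau)\le a$ for $\mathcal P_a$.*

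*(ii) The vectors $z_i,u_i,w_i$, $i\le j$, of the two problems coincide if $j\le a-h$. They differ by $o(1)$ if $t_j\le2a-4h$.*

*(iii) If $s_j\le\theta k$, then $\|v_j^\infty\|>2\tau$. If also $t_j\le2a-4h$, then $\|v_j^a\|>2\tau$.*

*Proof.* Let $b_j$ be a sum of independent Bernoulli variables with means $\gamma_1/2,\dots,\gamma_j/2$. Then

$$v_j^a=\prod_{i\le j}\Big(\big(1-\tfrac{\gamma_i}2\big)I+\tfrac{\gamma_i}2S_a\Big)v=\mathbb E\,S_a^{b_j}v. \tag{5.2}$$

In $\mathcal P_\infty$, the packet does not reach $e_D$ within $ck$ steps. By Parseval's identity and (4.3),

$$\|v_j^\infty\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{i\le j}\Big(1-\gamma_i(2-\gamma_i)\sin^2\frac{\omega+\xi}2\Big)\frac{\sin^2(h\xi/2)}{h\sin^2(\xi/2)}\,d\xi .$$

The Fejér kernel in this integral has total mass $1$, and its mass on $|\xi|>k^{-5/8}$ is $O(k^{-1/8})$. For $|\xi|\le k^{-5/8}$, we have $\sin^2((\omega+\xi)/2)=(2\ell+o(1))/k$. Hence

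$$\|v_j^\infty\|=e^{-\ell s_j/k}+o(1). \tag{5.3}$$

In particular, $k$ steps with factor $1$ give the residual $\tau/2+o(1)$ on $\mathcal P_\infty$. On $\mathcal P_a$, taking $a$ steps with factor $2$ gives $S_a^av=0$. This proves (i).

For $b\le ck$, the vector $S_a^bv$ is obtained from $S_\infty^bv$ by deleting the coordinates beyond $a$. The two vectors are equal when $b\le a-h$. By (5.2),

$$\|v_i^a-v_i^\infty\|\le\Pr\{b_i>a-h\}.$$

This probability is zero for $i\le a-h$. If $i\le j$ and $t_j\le2a-4h$, then $\mathbb Eb_i\le a-2h$, and Hoeffding's inequality bounds the probability by $e^{-2\sqrt k/c}$. By (3.1), the iterates $z_i$ then differ by at most $2ck\,e^{-2\sqrt k/c}=o(1)$. Since $u_i=\frac12(I+E)z_i$ and $w_i=u_i-\Phi(z_i)$, claim (ii) follows.

Claim (iii) follows from (5.3), (ii) and $e^{-\ell\theta}>2\tau$. □

**Theorem 5.1.** *Every deterministic rule with finite accuracy has competitive ratio at least $4/3$. A constant $\gamma\in(0,2)$ has competitive ratio exactly*

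$$\max\Big\{\frac2\gamma,\ \frac1{\gamma(2-\gamma)}\Big\}.$$

*Thus $\gamma=3/2$ is optimal among all these rules, and it is the only optimal constant.*

*Proof.* We may assume that $c(\mathcal R)<\infty$. Take $c>c(\mathcal R)$ with $c\ge1$, fix $\theta$ and $\tau$ as above, and let $k\to\infty$.

Run the rule on $\mathcal P_\infty$ with zero observation errors. By Lemma 5.1(i), it reaches the tolerance within $ck$ steps. By (iii), its sum $s$ then exceeds $\theta k$. Let $j$ be the last index with $s_j\le\theta k$. Then

$$\theta k-1<s_j\le j<ck.$$

Put $a=\lceil t_j/2\rceil+2h$. Then $a\to\infty$ and $h<a\le2ck$. Run the rule on $\mathcal P_a$, but show it the vectors of the first run up to index $j$. It chooses the same first $j$ factors. By (ii), the observation errors are $o(1)$, so they are admissible for large $k$. By (iii), the tolerance has not been reached at step $j$. Since $K^*(\tau)\le a$, we must have $j<ca$. Consequently,

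$$t_j\ge\frac{2j}c-o(k),\qquad s_j\ge\frac{\theta j}c-1. \tag{5.4}$$

Now (5.1) gives $c\ge4(2+\theta)/9$. Letting $\theta\to1$ gives $c\ge4/3$, and hence $c(\mathcal R)\ge4/3$.

For a constant factor, $t_j=\gamma j$ and $s_j=\gamma(2-\gamma)j$. So (5.4) gives $c\ge2/\gamma$ and $c\ge1/(\gamma(2-\gamma))$. Theorem 4.1 gives the matching upper bound. □

**Theorem 5.2.** *The least competitive ratio of a deterministic rule with exact observations is $5/4$.*

*Proof.* By Theorem 4.2, it remains to prove the lower bound. Suppose that $c(\mathcal R)<c<5/4$ and $c\ge1$. Fix $\theta\in(5/8,1)$ and the corresponding $\tau$. Let $t_j,s_j$ refer to the run on $\mathcal P_\infty$, continued indefinitely.

Call an integer $a\in[k/2,k]$ *late* if

$$s_a+(c-1)a+h>\theta k.$$

The integer $k$ is late, because $s$ exceeds $\theta k$ within $ck$ steps. The integer $\lceil k/2\rceil$ is not late for large $k$, because $s_a\le a$ and $c/2<\theta$. So there is an $a\in[k/2,k-1]$ such that $a$ is not late and $a+1$ is late. It satisfies

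$$s_a\ge\theta k-(c-1)a-o(k)\ge(\theta+1-c)a-o(k). \tag{5.5}$$

Run the rule on $\mathcal P_a$. It reaches the tolerance at a step $j\le ca$. By Lemma 5.1(ii), its first $a-h$ factors are those of the run on $\mathcal P_\infty$. The sums $t'_j,s'_j$ of the new run therefore satisfy

$$s'_j\le s_a+(c-1)a+h\le\theta k,\qquad t'_j\le t_a+2(c-1)a+2h.$$

Lemma 5.1(iii) forces $t'_j>2a-4h$. Hence

$$t_a\ge(4-2c)a-o(k). \tag{5.6}$$

Adding (5.5) and (5.6) and using (5.1), we get $3c\ge11/4+\theta$. Letting $\theta\to1$ contradicts $c<5/4$. □

## 6. Global comparison for nonlinear problems

In this section, $\Phi$ need not be affine or differentiable.

A comparison from a single starting point is now impossible. On $\mathbb R$, let $\Phi(z)=z$ for $z\ge0$ and $\Phi(z)=\eta z$ for $z<0$, with $\eta>0$ small. From $z_0=1$, the factor $1$ reaches the zero in one step. The factor $3/2$ overshoots to $-1/2$ and then needs of the order of $1/\eta$ steps to reach distance $1/4$.

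We therefore compare worst cases over a set $\mathcal B$ with $T_{3/2}\mathcal B\subset\mathcal B$. Examples are the whole space and any ball centered at a zero. Below, $z_j=T_{3/2}^jz_0$.

The first lemma takes the place of commutativity. It is a variant of Kobayashi's inequality; see [16] for explicit schemes.

**Lemma 6.1.** *Let $y_0=z_0$ and $y_j=T_{\beta_j}y_{j-1}$ with $\beta_j\in[0,2]$. Then*

$$d(z_{\lceil4k/3\rceil})\le d(y_k)+\sqrt{k+1}\,\|\Phi(z_0)\| .$$

*Proof.* Put $\gamma=3/2$, $x_{ij}=\gamma i-\sum_{l\le j}\beta_l$ and $V_j=\sum_{l\le j}\beta_l|\beta_l-\gamma|$. We prove by induction on $i+j$ that

$$a_{ij}:=\|z_i-y_j\|^2\le(x_{ij}^2+V_j)\|\Phi(z_0)\|^2. \tag{6.1}$$

For $i=0$ or $j=0$, this holds because residuals do not increase. Let $i,j\ge1$, and write $\beta=\beta_j$ and $x=x_{ij}$.

If $\beta\le\gamma$, put $q=\beta/\gamma$. Then $T_\beta=(1-q)I+qT_\gamma$. Convexity and nonexpansiveness give $a_{ij}\le(1-q)a_{i,j-1}+qa_{i-1,j-1}$. This proves (6.1), since

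$$(1-q)(x+\beta)^2+q(x+\beta-\gamma)^2+V_{j-1}=x^2+V_j .$$

If $\beta>\gamma$, put $q=\gamma/\beta$. Then $T_\gamma=(1-q)I+qT_\beta$, so $a_{ij}\le(1-q)a_{i-1,j}+qa_{i-1,j-1}$. This again proves (6.1), since

$$(1-q)\big((x-\gamma)^2+V_j\big)+q\big((x-\gamma+\beta)^2+V_{j-1}\big)=x^2+V_j .$$

On $[0,2]$ we have $\beta|\beta-3/2|\le1$, so $V_k\le k$. Choose $i\le\lceil4k/3\rceil$ with $|x_{ik}|\le3/4$. Then $\|z_i-y_k\|\le\sqrt{k+1}\,\|\Phi(z_0)\|$. The lemma follows because $d(z_i)$ is nonincreasing. □

**Theorem 6.1.** *Let $\Phi$ be any map that satisfies (2.3) and has a zero, let $T_{3/2}\mathcal B\subset\mathcal B$, and let $\tau\ge0$. Assume that from every $z\in\mathcal B$ with $d(z)>\tau$, some $k$ factors in $[0,2]$, which may depend on $z$, reduce $d$ by at least one half. Then, for all $z_0\in\mathcal B$ and all integers $i\ge0$,*

$$d(z_{15(k+1)i})\le\max\{\tau,\ 2^{-i}d(z_0)\}.$$

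*Proof.* Let $j=6(k+1)$. By Lemma 2.1,

$$\tfrac34j\,\|\Phi(z_j)\|^2\le d(z_0)^2-d(z_j)^2 .$$

Suppose that $d(z_j)>\tau$. Apply Lemma 6.1 at $z_j$, and then the Cauchy–Schwarz inequality:

$$d(z_{j+\lceil4k/3\rceil})\le\tfrac12d(z_j)+\sqrt{\tfrac29}\sqrt{d(z_0)^2-d(z_j)^2}\le\sqrt{\tfrac14+\tfrac29}\;d(z_0)\le\frac{d(z_0)}{\sqrt2}.$$

Thus a round of $j+\lceil4k/3\rceil\le\frac{15}2(k+1)$ steps either reaches $d\le\tau$ or divides $d$ by at least $\sqrt2$. Apply this to $2i$ consecutive rounds. □

The waiting period in this proof can be shortened when the residual decays faster. Davis and Yin [17] proved such a decay for $\gamma=1$ with a smooth term, under a restriction on the step size. The next lemma holds for every $\alpha$. Its proof combines the Douglas–Rachford envelope [18] of the dual problem with the squared residual.

**Lemma 6.2.** *Assume either that $f$ is $\mu$-strongly convex and $\kappa=1+\alpha/\mu$, or that $f$ has a $\Lambda$-Lipschitz gradient and $\kappa=1+\Lambda/\alpha$. Then*

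$$\|\Phi(z_j)\|\le\frac{4\sqrt\kappa\,d(z_0)}{j+1}.$$

*Proof.* After scaling, $\alpha=1$. Replacing $(f,g)$ by $(f^*,g^*(-\,\cdot))$ replaces $(u,w)$ by $(\lambda,-\nu)$ and leaves $\Phi$ unchanged. It therefore suffices to treat the strongly convex case.

Let $z^*\in\mathcal Z$ be nearest to $z_0$, with associated vectors $u^*=w^*$ and $\lambda^*=-\nu^*$. Write $r=\Phi(z)$, and define

$$\Psi(z)=f^*(\lambda)+g^*(\nu)-\langle u,\lambda+\nu\rangle+\tfrac12\|\lambda+\nu\|^2-f^*(\lambda^*)-g^*(\nu^*). \tag{6.2}$$

By Fenchel's equality, $\Psi=B_f+B_g-\langle u-u^*,r\rangle+\frac12\|r\|^2$, where

$$B_f=f(u^*)-f(u)-\langle\lambda,u^*-u\rangle,\qquad B_g=g(u^*)-g(w)-\langle\nu,u^*-w\rangle .$$

Convexity gives $0\le B_g\le\langle w-u^*,\nu-\nu^*\rangle$, and strong convexity gives

$$\tfrac\mu2\|u-u^*\|^2\le B_f\le\langle u-u^*,\lambda-\lambda^*\rangle-\tfrac\mu2\|u-u^*\|^2 .$$

Using (2.2) and $|\langle u-u^*,r\rangle|\le\frac\mu2\|u-u^*\|^2+\frac1{2\mu}\|r\|^2$, we obtain

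$$-\frac{\|r\|^2}{2\mu}\le\Psi(z)\le m(z)+\frac\kappa2\|r\|^2. \tag{6.3}$$

Let $z^+=z-\frac32r$, $e=u^+-u$ and $b=\lambda^+-\lambda=-\frac32r-e$. For fixed $u$ and $\lambda$, the vector $\nu$ minimizes the right side of (6.2), because $w\in\partial g^*(\nu)$ and $w-u+\lambda+\nu=0$. We may therefore bound $\Psi(z^+)$ from above by using $\nu$ in place of $\nu^+$. Together with $f^*(\lambda^+)-\langle u^+,b\rangle\le f^*(\lambda)$, this gives

$$\begin{aligned}\Psi(z^+)-\Psi(z)&\le\langle b-e,r\rangle+\tfrac12\|b\|^2\\&=-\tfrac38\|r\|^2-\tfrac12\langle e,r\rangle+\tfrac12\|e\|^2\le-\tfrac14\|r\|^2+\|e\|^2 .\end{aligned}$$

By (2.2), $-\frac32\langle r^+-r,r\rangle\ge\|r^+-r\|^2+\mu\|e\|^2$. Hence $\|r^+\|^2\le\|r\|^2-\frac43\mu\|e\|^2$.

Put $\Theta=\Psi+\frac3{4\mu}\|r\|^2$. The last two estimates show that $\Theta(z^+)\le\Theta(z)-\frac14\|r\|^2$. By (6.3) and (2.4),

$$0\le\Theta(z)\le2\kappa\big(3m(z)+\tfrac34\|r\|^2\big)=2\kappa\big(\|z-z^*\|^2-\|z^+-z^*\|^2\big).$$

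Since residuals do not increase, $\Theta(z_i)\ge\frac14(j-i+1)\|\Phi(z_j)\|^2$ for $i\le j$. Summing over $i=0,\dots,j$ gives

$$\tfrac18(j+1)^2\|\Phi(z_j)\|^2\le2\kappa\,d(z_0)^2,$$

which is the claim. □

**Theorem 6.2.** *Let $f$ and $\kappa$ be as in Lemma 6.2. Let $T_{3/2}\mathcal B\subset\mathcal B$ and $d\le R$ on $\mathcal B$. Assume that from every point of $\mathcal B$, some $k$ factors in $[0,2]$ reach $d\le\tau$. Then, for every $z_0\in\mathcal B$ and $\eta>0$,*

$$d(z_j)\le\tau+\eta\qquad\text{for all }j\ge\Big\lceil\frac{4k}3\Big\rceil+\frac{4R\sqrt{\kappa(k+1)}}\eta .$$

*This applies to (1.1) with $\kappa=1+2\alpha/\sigma^2$ whenever the operator $X\mapsto AX+XB$ on $R^{n\times n}$ has least singular value $\sigma>0$.*

*Proof.* Let $i=\lfloor4R\sqrt{\kappa(k+1)}/\eta\rfloor$. By Lemma 6.2, $\sqrt{k+1}\,\|\Phi(z_i)\|\le\eta$. Now apply Lemma 6.1 at $z_i\in\mathcal B$. For (1.1), the function $f$ of Section 3 is strongly convex with $\mu=\sigma^2/2$. □

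Finally, the bound (4.1) does not extend to all maps satisfying (2.3), even as a comparison of worst cases.

**Proposition 6.1.** *For every sufficiently large perfect square $k$, there is a map $\Phi$ satisfying (2.3), with $\mathcal Z=\{0\}$, such that $T_2^{2k}=0$, while $\|T_{3/2}^jz\|\ge e^{-5j/k}\|z\|$ for some $z\ne0$ and all $j$.*

*Proof.* For $(x,y)\in\mathbb C^k\times\mathbb R^k$, let $4q$ be the projection of $x_k$ onto the disc with center $0$ and radius $\max\{y_k-|x_k|,0\}$. Define

$$S(x,y)=\big((q,x_1,\dots,x_{k-1}),\ (|q|,y_1,\dots,y_{k-1})\big).$$

Since $4|\Delta q|\le2|\Delta x_k|+|\Delta y_k|$, the map $S$ is nonexpansive. So $\Phi=(I-S)/2$ satisfies (2.3), and $T_2=S$. After $k$ applications of $S$, we have $y_l=|x_l|$ for all $l$. From then on $q=0$, and hence $S^{2k}=0$.

Put $a=4^{-1/k}e^{2\pi\mathrm i/\sqrt k}$, and define $b$ by $1+3b=|1+3a|$. Then $a^k=1/4$ and

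$$b=1-\frac{\ln4+\pi^2/2+o(1)}k .$$

Take $x_l=a^{-l}$ and $y_l=b^{-l}$. Then $x_k=4$ and, for large $k$, $y_k\ge8$. So $q=1$ and $S(x,y)=(ax,by)$. Therefore

$$T_{3/2}(x,y)=(\zeta x,|\zeta|y),\qquad \zeta=(1+3a)/4 .$$

The map $S$ commutes with $(x,y)\mapsto(\zeta x,|\zeta|y)$. Hence every step multiplies the norms of the iterate and of the residual by $|\zeta|=(1+3b)/4$. This number is at least $e^{-5/k}$ for large $k$. □

## 7. Conclusions

In this paper, the selection of the correction factor, left open in [1], is treated as a minimax problem. On quadratic problems, the constant $3/2$ has competitive ratio $4/3$, which is optimal among deterministic rules with finite accuracy (Theorems 4.1 and 5.1). Exact observations lower the optimal ratio only to $5/4$ (Theorem 5.2). For the constrained Sylvester equation, $3/2$ is the unique minimax constant for the local rate under strict complementarity (Theorem 4.3). Global worst-case comparisons are given in Theorems 6.1 and 6.2.

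These results concern a fixed penalty parameter and factors in $[0,2]$. They do not limit longer steps or methods that combine several iterates, such as Anderson acceleration. The optimal ratio for randomized rules and the best constant in Theorem 6.1 are not determined here.
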